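\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\op}{\bar p}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\lm}{\lambda}
\newcommand{\dd}{\delta}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
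{\bf\large Sharp Regularity of Parameterized Coincidence Points with Applications to Implicit Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The paper concerns the dependence on a parameter of coincidence points of a covering multifunction and a Lipschitz-like one between Asplund spaces. A theorem of Arutyunov, Mordukhovich, and Zhukovskiy provides a solution mapping with an error bound at the nominal parameter, and in general no such mapping is continuous. Keeping their error bound, we construct a random Borel solution that is almost surely continuous at each parameter, in a pseudometric generated by the data. If the parameter space is finite-dimensional, or if the decision space is finite-dimensional and the Lipschitz-like mapping has compact values, this solution is Lipschitz continuous in probability. Consequently, there are deterministic solutions with modulus of continuity $o(\omega)$ at almost every parameter whenever $\int_0^1dt/\omega(t)<\infty$. The integral condition is necessary in each of the two cases, and no modulus can be guaranteed without a restriction on dimension. Applications are given to generalized equations and implicit functions.}

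\section{Introduction and Initial Discussions}\label{intro}

This paper deals with the {\em parameterized coincidence point problem}
\begin{equation}\label{cp}
F(x)\cap G(x,p)\ne\emptyset
\end{equation}
for multifunctions $F\colon X\tto Y$ and $G\colon X\times P\tto Y$. Up to the sign of $G$, it is the generalized equation $0\in F(x)+G(x,p)$. It thus includes variational inequalities, optimality systems of nonsmooth optimization, and the implicit function problem.

Let $\oy\in F(\ox)\cap G(\ox,\op)$. Arutyunov, Mordukhovich, and Zhukovskiy \cite[Theorem~3.1]{amz}, building on \cite{aaz}, treated the case where $G(\cdot,p)$ is Lipschitz-like with a modulus $\ell$ smaller than the covering constant $\widehat\al$ of $F$. For each $\al\in(\ell,\widehat\al)$ they obtained a neighborhood $W$ of $\op$ and a mapping $\sigma\colon W\to X$ with
\begin{equation}\label{est}
F\big(\sigma(p)\big)\cap G\big(\sigma(p),p\big)\ne\emptyset\quad\mbox{and}\quad\|\sigma(p)-\ox\|\le\frac{\dist(\oy;G(\ox,p))}{\al-\ell},\qquad p\in W.
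\end{equation}
Their theorem has since been applied, in this form, to stochastic fixed-point problems \cite{li}. Its proof solves \eqref{cp} separately for each $p$, and so it neither gives measurability of $\sigma$ nor compares $\sigma(p)$ with $\sigma(q)$ at small scales away from $\op$. Continuity is impossible in general, as the complex equation $x^2/|x|=p$ shows; cf.\ \cite{az} and \cite[Example~4.2]{amz}. The regularity of solutions is listed in \cite[Section~6]{amz} as a subject for further research.

The known regularity results use structure that \eqref{cp} lacks. Dontchev \cite{don} obtained continuous calm selections of inverses of metrically regular mappings, and Messerschmidt \cite{mes} obtained continuous selections that are pointwise Lipschitz on a dense set; both need {\em convex values}. Nonconvex Lipschitzian multifunctions with compact values have Lipschitzian selections when the parameter is {\em one real variable}; see \cite{bc} and its references. The zero-dimensional selection theorem of Michael \cite{mi} and the measurable one of Kuratowski and Ryll-Nardzewski \cite{krn} require no convexity, but they give no modulus of continuity.

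Our main observation is that Lipschitzian behavior survives if the solution is chosen {\em at random}. Under a dimension restriction on just one of the spaces $X$ and $P$, we construct mappings $\sigma_\xi$, each satisfying \eqref{est}, such that
\begin{equation}\label{weak}
\PP\big\{\xi\;\big|\;\|\sigma_\xi(p)-\sigma_\xi(q)\|>\lm\big\}\le C d\,\frac{\rho(p,q)}{\lm}\quad\mbox{for all }\;p,q\in W,\ \lm>0.
\end{equation}
Here $d$ is the dimension and $\rho$ measures the dependence of $G$ on the parameter. A stronger form of \eqref{weak} yields a single solution with modulus $o(\omega)$ at almost every parameter, for any prescribed $\sigma$-finite measure, provided that $\int_0^1dt/\omega(t)<\infty$. We prove that this condition is also necessary. For instance, the modulus $t\ln^\nu(1/t)$ can always be achieved if $\nu>1$, but not if $\nu=1$. To our knowledge, these estimates and the criterion are new even for selections of compact-valued Lipschitzian multifunctions.

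Several ideas are borrowed. The choice by a random order and a random threshold is due to Calinescu, Karloff, and Rabani \cite{ckr}, and its use on all scales to Fakcharoenphol, Rao, and Talwar \cite{frt}. Lee and Naor \cite{ln} applied such partitions to Lipschitz extension. We combine this device with successive approximations in the manner of \cite{krn}. Our principal counterexamples use double covers on all scales, an idea with which Schioppa \cite{sch} constructed purely unrectifiable currents.

Section~\ref{prel} collects the needed tools. The main theorem is proved in Section~\ref{sec:main} and applied to generalized equations and implicit functions in Section~\ref{sec:ge}. Section~\ref{sec:sharp} establishes its sharpness, and Section~\ref{conc} states what remains open.

\section{Tools of Variational Analysis}\label{prel}

Our notation follows \cite{m06}; in particular, $B_X(x,r)$ is a closed ball and $\B_X$ is the closed unit ball. Let $\Phi\colon X\tto Y$ act between Banach spaces, and let $U\subset X$, $V\subset Y$. The mapping $\Phi$ is {\em $\al$-covering} on $U$ relative to $V$ if
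\[
\Phi(x)\cap V+\al r\B_Y\subset\Phi(x+r\B_X)\quad\mbox{whenever }\;x+r\B_X\subset U,\ r>0.
\]
It is {\em Lipschitz-like} on $U$ relative to $V$ with modulus $\ell$ if
\[
\Phi(x)\cap V\subset\Phi(u)+\ell\|x-u\|\B_Y\quad\mbox{for all }\;x,u\in U.
\]
The {\em precoderivative} $\widehat D^*\Phi(x,y)(y^*)$ consists of those $x^*\in X^*$ for which $(x^*,-y^*)$ is a Fr\'echet normal to $\gph\Phi$ at $(x,y)$. It defines the {\em covering constant}
\[
\begin{array}{ll}
\widehat\al(\Phi,\ox,\oy):=\displaystyle\sup_{\eta>0}\inf\big\{\|x^*\|\;\big|&x^*\in\widehat D^*\Phi(x,y)(y^*),\ \|y^*\|=1,\\
&x\in B_X(\ox,\eta),\ y\in\Phi(x)\cap B_Y(\oy,\eta)\big\}.
\end{array}
\]
Recall that a Banach space is {\em Asplund} if all its separable subspaces have separable duals. We use this property only through the following result \cite[Theorem~4.1]{m06}.

\begin{Theorem}{\bf(covering from the precoderivative).}\label{cov} Let $X,Y$ be Asplund, let $\gph\Phi$ be closed around its point $(\ox,\oy)$, and let $0<\beta<\widehat\al(\Phi,\ox,\oy)$. Then $\Phi$ is $\beta$-covering on a neighborhood of $\ox$ relative to a neighborhood of $\oy$.
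\end{Theorem}

For a mapping $\sigma$ from a pseudometric space $(W,\rho)$ to $X$, put
\[
\osc(\sigma;p,t):=\sup\big\{\|\sigma(q)-\sigma(p)\|\;\big|\;q\in W,\ \rho(p,q)\le t\big\}.
\]
A {\em modulus} is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$. A set is {\em $\eta$-separated} if its points are at mutual distances at least $\eta$. An {\em $\eta$-net} of a set $A$ is a maximal $\eta$-separated subset of $A$; each point of $A$ is at distance less than $\eta$ from some point of the net. Comparing volumes shows that, in a normed space of dimension at most $d$, an $\eta$-separated subset of a ball of radius $R$ has at most $(1+2R/\eta)^d$ points.

\section{Regular Parameterized Coincidence Points}\label{sec:main}

Let $X,Y$ be Asplund spaces, let $P$ be a topological space, and let $\oy\in F(\ox)\cap G(\ox,\op)$. The standing assumptions are those of \cite[Theorem~3.1]{amz}:
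\begin{itemize}
\item[\bf(A1)] The graph of $F$ is closed around $(\ox,\oy)$.
\item[\bf(A2)] For some neighborhoods $U,V,O$ of $\ox,\oy,\op$ and some $\ell\ge0$, every $G(\cdot,p)$ with $p\in O$ is closed-valued and Lipschitz-like on $U$ relative to $V$ with modulus $\ell$. The mapping $G(\ox,\cdot)$ is inner semicontinuous at $\op$.
\item[\bf(A3)] $\ell<\widehat\al:=\widehat\al(F,\ox,\oy)$.
\end{itemize}
Closedness of the values is not written out in \cite{amz}, but existence already requires it. Indeed, take $X=Y=P=\R$, $F(x)=\{x\}$, $G(x,0)=\R$, and $G(x,p)=\R\setminus\{x\}$ for $p\ne0$. All the other assumptions hold at the origin with $\ell=1/2$, while \eqref{cp} has no solution for $p\ne0$.

We call a pseudometric $\rho$ on $O$ {\em admissible} if
\begin{equation}\label{adm}
\dist\big(y;G(x,q)\big)\le\rho(p,q)\quad\mbox{for all }\;x\in U,\ p,q\in O,\ y\in G(x,p)\cap V.
\end{equation}
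This is not an additional assumption. After shrinking the neighborhoods, we may suppose that $U,V$ are bounded and that $G(\ox,p)\cap V\ne\emptyset$ for $p\in O$. Then
\[
\rho(p,q):=\sup_{x\in U,\,y\in V}\big|\dist(y;G(x,p))-\dist(y;G(x,q))\big|
\]
is finite by (A2) and admissible. If $P$ is metric and $G$ is Lipschitz-like in $p$ uniformly in $x$, a multiple of the given metric is admissible as well.

The quantitative assertions need {\em one} of the following conditions, where $d\ge1$:
\begin{itemize}
\item[\bf(D1)] $\dim X\le d$, and the sets $G(x,p)\cap V$ with $x\in U$, $p\in O$ are relatively compact.
\item[\bf(D2)] $O$ is $\rho$-bounded, and for each $\eta>0$ the $\eta$-separated subsets of balls of radius $3\eta$ in $(O,\rho)$ have at most $7^d$ points.
\end{itemize}
The compactness in (D1) is automatic if $G$ is single-valued or $\dim Y<\infty$, and (D1) puts no restriction on $P$. Condition (D2) holds for bounded subsets of $d$-dimensional normed spaces, and it puts no restriction on $X$ and $Y$.

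\begin{Theorem}{\bf(regularity of parameterized coincidence points).}\label{main} Assume {\rm(A1)--(A3)}, let $\rho$ be admissible, and let $\ell<\al<\widehat\al$. Then there are a neighborhood $W\subset O$ of $\op$, a probability space $(\Xi,\PP)$, and uniformly bounded Borel mappings $\sigma_\xi\colon(W,\rho)\to X$, $\xi\in\Xi$, each satisfying \eqref{est}, with the following properties. Below $\mu$ is any $\sigma$-finite Borel measure on $(W,\rho)$.

{\bf(i)} For each $p\in W$, almost every $\sigma_\xi$ is $\rho$-continuous at $p$. Moreover, almost every $\sigma_\xi$ is $\rho$-continuous at $\mu$-almost every point.

{\bf(ii)} Under {\rm(D1)} or {\rm(D2)}, the mapping $(\xi,p)\mapsto\sigma_\xi(p)$ is measurable and, in the sense of outer probability,
\begin{equation}\label{tail}
\PP\big\{\xi\;\big|\;\osc(\sigma_\xi;p,t)>\lm\big\}\le Cd\,\frac t\lm\quad\mbox{for all }\;p\in W,\ t>0,\ \lm>0,
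\end{equation}
where $C$ depends only on $\ell$, $\al$, and $\widehat\al$.

{\bf(iii)} Under {\rm(D1)} or {\rm(D2)}, let $\omega$ be a modulus with
\begin{equation}\label{int}
\int_0^1\frac{dt}{\omega(t)}<\infty.
\end{equation}
Then almost every $\sigma_\xi$ satisfies $\osc(\sigma_\xi;p,t)=o(\omega(t))$ as $t\downarrow0$ at $\mu$-almost every $p\in W$.
\end{Theorem}

The proof rests on an error bound and a selection principle. Translate so that $\ox=0$ and $\oy=0$, and put
\[
\beta:=\min\{\al+1,(\al+\widehat\al)/2\},\qquad\kappa:=(\beta-\ell)^{-1}.
\]
Equip $Z:=X\times Y$ with the norm $\|(x,y)\|:=\max\{\|x\|,\|y\|/\beta\}$. By Theorem~\ref{cov}, there is $r>0$ such that $B_Z(0,2r)\subset U\times V$, the set $\gph F\cap B_Z(0,r)$ is closed, and $F$ is $\beta$-covering on $B_X(0,r)$ relative to $B_Y(0,\beta r)$. Define
\begin{equation}\label{Sigma}
\Sigma(p):=\big\{(x,y)\in B_Z(0,r)\;\big|\;y\in F(x)\cap G(x,p)\big\},\quad p\in O.
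\end{equation}
The next lemma is the usual coincidence point iteration (cf.\ \cite{aaz}), with control of both variables.

\begin{Lemma}{\bf(error bound for coincidence pairs).}\label{eb} Let $p\in O$. Then $\Sigma(p)$ is closed. If $z=(x,y)\in\gph F$ and $\|z\|+\kappa\dist(y;G(x,p))<r$, then
\[
\dist\big(z;\Sigma(p)\big)\le\kappa\dist\big(y;G(x,p)\big).
\]
\end{Lemma}
{\bf Proof}. The graph of $G(\cdot,p)$ is closed within $B_Z(0,r)$. Indeed, if its points $(x_n,y_n)\in B_Z(0,r)$ converge to $(u,v)$, then $\dist(y_n;G(u,p))\le\ell\|x_n-u\|\to0$, and so $v\in G(u,p)$. Hence $\Sigma(p)$ is closed.

Take $\eta>\dist(y;G(x,p))$ with $\|z\|+\kappa\eta<r$. Put $\theta:=\ell/\beta$ and $z_0:=z$, and choose $y_1\in G(x,p)$ with $\|y_1-y\|\le\eta$. We construct $z_n=(x_n,y_n)\in\gph F$ such that
\[
y_{n+1}\in G(x_n,p)\quad\mbox{and}\quad\|z_{n+1}-z_n\|\le\eta\theta^n/\beta.
\]
Suppose that $z_0,\ldots,z_n$ and $y_{n+1}\in G(x_n,p)$ have been found, with $\|y_{n+1}-y_n\|\le\eta\theta^n$. Since $\sum_n\eta\theta^n/\beta=\kappa\eta$, we have $\|z_n\|+\eta\theta^n/\beta<r$. The covering property gives $x_{n+1}$ with $y_{n+1}\in F(x_{n+1})$ and $\|x_{n+1}-x_n\|\le\eta\theta^n/\beta$. Then (A2) gives $y_{n+2}\in G(x_{n+1},p)$ with $\|y_{n+2}-y_{n+1}\|\le\eta\theta^{n+1}$, which completes the induction. The sequences $(x_n,y_n)$ and $(x_n,y_{n+1})$ have a common limit. It lies in $\Sigma(p)$, within $\kappa\eta$ of $z$. It remains to let $\eta\downarrow\dist(y;G(x,p))$. \h

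For $E\subset\Xi\times W$ we write $E^p:=\{\xi\,|\,(\xi,p)\in E\}$.

\begin{Proposition}{\bf(random selections).}\label{sel} Let $(W,\rho)$ be a pseudometric space, let $Z=X\times Y$ be a product of Banach spaces with the maximum norm, and let $a>0$, $\ve\in(0,1]$. Suppose that $\Sigma\colon W\tto Z$ has closed values, that $h(p):=\dist(0;\Sigma(p))<a$ on $W$, and that $p\mapsto\dist(z;\Sigma(p))$ is $1$-Lipschitz whenever $\|z\|\le2a$. Denote by $S(p)$ the projection of $\Sigma(p)$ to $X$. Then there are a probability space $(\Xi,\PP)$ and Borel mappings $\sigma_\xi\colon W\to X$ with $\sigma_\xi(p)\in S(p)$ and $\|\sigma_\xi(p)\|\le(1+\ve)h(p)$ such that:

{\bf(a)} There is a measurable set $N\subset\Xi\times W$ with $\PP(N^p)=0$ for all $p$ such that $\sigma_\xi$ is continuous at $p$ whenever $(\xi,p)\notin N$.

{\bf(b)} Suppose that $W$ satisfies {\rm(D2)}, or that $\dim X\le d$ and $S$ has closed values. Then $(\xi,p)\mapsto\sigma_\xi(p)$ is measurable. For any $t,\lm>0$ there is a measurable set $E\subset\Xi\times W$ such that $\PP(E^p)\le C_\ve dt/\lm$ for all $p$ and $\osc(\sigma_\xi;p,t)\le\lm$ for $(\xi,p)\notin E$. The constant $C_\ve$ depends only on $\ve$.
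\end{Proposition}
{\bf Proof}. {\em Step~1: trees of approximate solutions.} Let $\gamma:=(1+\ve)^{1/3}$. For each $j\in\Z$ such that $W_j:=\{p\,|\,\gamma^{j-1}<h(p)<\gamma^{j+1}\}$ is nonempty, put
\[
b:=\gamma^{j+1},\qquad r_k:=(\gamma-1)b\,2^{-k-2},\qquad b_k:=b+2\sum_{0\le i<k}r_i\qquad(k\ge0).
\]
For $p\in W_j$ we have
\begin{equation}\label{bk}
h(p)<b\le b_k<\gamma b<(1+\ve)h(p)<2a.
\end{equation}
We build a rooted tree for each such $j$; the children of the root have level $0$. Every node $s$ other than the root carries a point $x_s\in X$ and a $1$-Lipschitz function $f_s\colon W\to[0,\infty)$, and the following properties hold for all $p\in W_j$.
\begin{itemize}
\item[(T1)] $\|x_s\|\le b$ on level $0$, and $\|x_{s'}-x_s\|\le2r_k$ if $s'$ is a child of a node $s$ of level $k$.
\item[(T2)] Some node $s$ of level $0$ has $f_s(p)<r_0$. If $s$ has level $k$ and $f_s(p)<2r_k$, then some child $s'$ of $s$ has $f_{s'}(p)<r_{k+1}$.
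\item[(T3)] If a branch $s_0,s_1,\ldots$ has $f_{s_k}(p)<2r_k$ for all $k$, then $\lim x_{s_k}\in S(p)$.
\item[(T4)] In the setting of (b), every family of siblings is finite. If it lies on level $k$, at most $M:=(1+8/(\gamma-1))^d$ of its members satisfy $f_s(p)\le3r_k$.
\end{itemize}

Suppose first that $\dim X\le d$ and $S$ has closed values. The nodes of level $0$ correspond to the points $x_s$ of an $r_0$-net of $B_X(0,b)$. The children of a node $s$ of level $k$ correspond to the points of an $r_{k+1}$-net of $B_X(x_s,2r_k)$. On level $k$ define
\[
f_s(p):=\inf\big\{\dist\big((x_s,y);\Sigma(p)\big)\;\big|\;\|y\|\le b_k\big\}.
\]
Property (T1) is clear. It gives $\|x_s\|\le b_k$, so $f_s$ is $1$-Lipschitz by \eqref{bk}. The first part of (T2) follows from $h(p)<b$. If $f_s(p)<2r_k$, there is $(x,y)\in\Sigma(p)$ with $\|x-x_s\|<2r_k$ and $\|y\|<b_{k+1}$. A child with $\|x_{s'}-x\|<r_{k+1}$ then has $f_{s'}(p)<r_{k+1}$. Property (T3) holds because $\dist(x_s;S(p))\le f_s(p)$ and $S(p)$ is closed. Finally, the volume bound shows that each family of siblings has at most $\max\{M,9^d\}=M$ members.

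In all other cases we use nets in $W$. A node $s$ now carries a parameter $\pi_s\in W_j$ and a point $z_s\in\Sigma(\pi_s)$. We let $x_s$ be the first component of $z_s$ and put $f_s:=\rho(\pi_s,\cdot)$. On level $0$, the parameters form an $r_0$-net of $W_j$, and we choose $\|z_s\|<b$. The parameters of the children of a node $s$ of level $k$ form an $r_{k+1}$-net of $\{p\in W_j\,|\,\rho(\pi_s,p)<2r_k\}$. By induction $\|z_s\|<b_k$, and so
\[
\dist\big(z_s;\Sigma(\pi_{s'})\big)\le\rho(\pi_s,\pi_{s'})<2r_k.
\]
We can therefore choose $z_{s'}\in\Sigma(\pi_{s'})$ with $\|z_{s'}-z_s\|<2r_k$. Properties (T1) and (T2) are immediate. Along a branch as in (T3), the points $z_{s_k}$ converge and $\dist(z_{s_k};\Sigma(p))\le f_{s_k}(p)\to0$, so the limit lies in $\Sigma(p)$. Under (D2) the space $W$ is totally bounded, and (T4) holds since $7^d\le M$.

\smallskip
{\em Step~2: the random branch.} Let $\tau,\tau_0,\tau_1,\ldots$ be independent and uniformly distributed on $[0,1)$, and put $R_k:=(1+\tau_k)r_k$. In the setting of (b) there are countably many families of siblings. Give each of them a uniformly random linear order, independently of each other and of $\tau,\tau_0,\tau_1,\ldots$ Outside this setting, fix a well-ordering of each family. Let $(\Xi,\PP)$ be the product space of all these random elements; it is separable and metrizable.

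If $h(p)=0$, put $\sigma_\xi(p):=0\in S(p)$. Otherwise define $j$ by
\[
\gamma^{j-\tau}\le h(p)<\gamma^{j+1-\tau},
\]
so that $p\in W_j$. Start from the root $s_{-1}$ of the $j$th tree, and let $s_k$ be the {\em first} child of $s_{k-1}$ with $f_{s_k}(p)<R_k$. It exists by (T2). Put $\sigma_\xi(p):=\lim x_{s_k}$. By (T1), (T3), and \eqref{bk}, we have $\sigma_\xi(p)\in S(p)$, $\|\sigma_\xi(p)\|\le(1+\ve)h(p)$, and $\|\sigma_\xi(p)-x_{s_k}\|\le4r_k$.

Let $m_s$ be the infimum of the functions $f_{s'}$ over the siblings $s'$ preceding $s$. It is either $1$-Lipschitz or identically $+\infty$. For $h(p)>0$ define nonnegative margins by
\[
e_{-1}:=\inf_{i\in\Z}|h(p)-\gamma^{i-\tau}|,\qquad e_k:=\min\big\{e_{k-1},\ R_k-f_{s_k}(p),\ m_{s_k}(p)-R_k\big\}.
\]
If $\rho(p,q)<e_k$, then $q$ produces the same $j,s_0,\ldots,s_k$ as $p$, because all the functions involved are $1$-Lipschitz. Hence
\begin{equation}\label{margin}
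\rho(p,q)<e_k(\xi,p)\ \Longrightarrow\ \|\sigma_\xi(q)-\sigma_\xi(p)\|\le8r_k.
\end{equation}

\smallskip
{\em Step~3: measurability.} For $t\ge0$, the set $\{(\xi,p)\,|\,h(p)>0,\ e_k>t\}$ is open. Indeed, near each of its points the $k+1$ orders involved are constant, and $j,s_0,\ldots,s_k$ are determined by strict inequalities between continuous functions. Open subsets of $\Xi\times W$ are product measurable, since $\Xi$ has a countable base.

Fix $\xi$, $j$, and $k$. For a node $s$ of level $k$, reached along the path $s_0,\ldots,s_k=s$, let $C_{s,n}$ be the closed set of all $p$ with
\[
\gamma^{j-\tau}\le h(p)\le\gamma^{j+1-\tau}-\tfrac1n,\qquad f_{s_i}(p)\le R_i-\tfrac1n,\qquad m_{s_i}(p)\ge R_i\quad(0\le i\le k).
\]
The branch of $p$ passes through $s$ exactly when $p\in\bigcup_nC_{s,n}$. For $s\ne s'$, the sets $C_{s,n}$ and $C_{s',n}$ are at distance at least $1/n$, as one sees on the first level where the two paths differ. So for fixed $n$ every union of these sets is closed. Therefore $p\mapsto x_{s_k}$ is Borel on $\{h>0\}$, and $\sigma_\xi$ is Borel as a pointwise limit. In the setting of (b) there are countably many nodes, each selected on a Borel subset of $\Xi\times W$. This gives joint measurability.

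\smallskip
{\em Step~4: proof of} (a). If $h(p)=0$, then $\|\sigma_\xi(q)-\sigma_\xi(p)\|\le2h(q)\le2\rho(p,q)$. Let $N$ consist of the pairs $(\xi,p)$ with $h(p)>0$ and $e_k=0$ for some $k$. By \eqref{margin}, $\sigma_\xi$ is continuous at $p$ for $(\xi,p)\notin N$.

Fix $p$ with $h(p)>0$. Clearly $e_{-1}>0$ almost surely. Now fix all the random elements except $\tau_k$; this determines $s_{k-1}$ and $e_{k-1}$. The numbers $m_s(p)$ are nonincreasing as $s$ runs through the well-ordered children of $s_{k-1}$. They form a countable set, since each nonminimal value has a next smaller one. Almost surely $R_k$ avoids this set, and then $e_{k-1}>0$ implies $e_k>0$. Thus $\PP(N^p)=0$.

\smallskip
{\em Step~5: proof of} (b). Fix $p$ with $h(p)>0$, and put $H:=1+\ln M$. Condition on $\tau$ and on the thresholds and orders of the levels below $k$. We claim that the conditional probability of
\begin{equation}\label{bad}
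\min\big\{R_k-f_{s_k}(p),\ m_{s_k}(p)-R_k\big\}\le t
\end{equation}
is at most $2Ht/r_k$. We may assume that $t\le r_k$. List the children of $s_{k-1}$ with $f_s(p)\le3r_k$ as $c_1,\ldots,c_n$, in nondecreasing order of $f_s(p)$; here $n\le M$. Among the children with $f_s(p)\le R_k+t$, let $c_i$ be the first in the random order. If $f_{c_i}(p)<R_k-t$, then $s_k=c_i$, and its finitely many predecessors all have $f_s(p)>R_k+t$. So \eqref{bad} fails in this case. Consequently, \eqref{bad} implies that, for some $i$,
\[
|f_{c_i}(p)-R_k|\le t\quad\mbox{and}\quad c_i\mbox{ precedes }c_1,\ldots,c_{i-1}.
\]
For a given $i$ these two events are independent, with probabilities at most $2t/r_k$ and $1/i$. Summing over $i\le M$ proves the claim.

If $\lm\le10t$, take $E:=\Xi\times W$, which is allowed once $C_\ve\ge10$. Let $\lm>10t$. In each tree denote by $K$ the least $k\ge0$ with $8r_k\le\lm$, and put
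\[
E:=\big\{(\xi,p)\;\big|\;\lm<4h(p)+2t,\ e_K(\xi,p)\le t\big\}.
\]
We always have $\osc(\sigma_\xi;p,t)\le4h(p)+2t$. Together with \eqref{margin}, this gives $\osc(\sigma_\xi;p,t)\le\lm$ off $E$.

If $E^p\ne\emptyset$, then $h(p)>2t$ and $\lm<5h(p)$. It follows that
\[
\PP\{e_{-1}\le t\}\le\log_\gamma\frac{h(p)+t}{h(p)-t}\le\frac{4t}{h(p)\ln\gamma}\le\frac{20t}{\lm\ln\gamma}.
\]
Furthermore, $r_K\ge(\gamma-1)\lm/20$. For $K=0$ this follows from $b>h(p)>\lm/5$, and for $K\ge1$ from $r_K>\lm/16$. Since $\sum_{k\le K}1/r_k\le2/r_K$, the claim yields
\[
\PP(E^p)\le\Big(\frac{20}{\ln\gamma}+\frac{80H}{\gamma-1}\Big)\frac t\lm.
\]
As $H\le d\big(1+\ln(1+8/(\gamma-1))\big)$, the proof is complete. \h

\noindent{\bf Proof of Theorem~\ref{main}}. Put $a:=r/8$. By inner semicontinuity, there is a neighborhood $W\subset O$ of $\op$ on which $\kappa\dist(0;G(0,p))<a$. Lemma~\ref{eb} with $z=0$ shows that the mapping \eqref{Sigma} satisfies
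\[
h(p):=\dist(0;\Sigma(p))\le\kappa\dist(0;G(0,p))<a,\qquad p\in W.
\]
Next we check that, for $\|z\|\le2a$ and $p,q\in W$,
\[
\dist(z;\Sigma(q))\le\dist(z;\Sigma(p))+\kappa\rho(p,q).
\]
Both distances are less than $3a$, so we may assume that $\kappa\rho(p,q)<3a$. Any $w\in\Sigma(p)$ with $\|w-z\|<3a$ satisfies $\|w\|+\kappa\rho(p,q)<8a=r$. Hence \eqref{adm} and Lemma~\ref{eb} give $\dist(w;\Sigma(q))\le\kappa\rho(p,q)$, and the inequality follows.

Under (D1), the projection $S(p)$ of $\Sigma(p)$ is closed. Indeed, let $(x_n,y_n)\in\Sigma(p)$ and $x_n\to x$. By (A2) there are $y_n'\in G(x,p)$ with $\|y_n'-y_n\|\to0$, and $y_n'\in V$ for large $n$. So a subsequence of $(y_n)$ converges, and $x\in S(p)$ because $\Sigma(p)$ is closed.

Now apply Proposition~\ref{sel} with the norm of $Y$ divided by $\beta$, the pseudometric $\kappa\rho$, and $\ve:=\min\{1,(\beta-\al)/(\al-\ell)\}$. Since $(1+\ve)\kappa\le(\al-\ell)^{-1}$, each $\sigma_\xi$ satisfies \eqref{est}, and $\|\sigma_\xi\|<2a$. Assertion (i) follows from (a) and Fubini's theorem. Assertion (ii) follows from (b) with $C:=\kappa C_\ve$.

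To prove (iii), let $E_{n,m}$ be the set provided by (b) for the $\rho$-radius $2^{-n}$ and the level $\lm=\omega(2^{-n-1})/m$. For all $p\in W$ and $m\ge1$ we have
\[
\sum_{n\ge0}\PP(E_{n,m}^p)\le Cdm\sum_{n\ge0}\frac{2^{-n}}{\omega(2^{-n-1})}\le4Cdm\int_0^1\frac{dt}{\omega(t)}<\infty.
\]
By the Borel--Cantelli lemma and Fubini's theorem, the set $\bigcup_m\limsup_nE_{n,m}$ is $\PP\otimes\mu$-null. Outside it, for each $m$, all large $n$, and $2^{-n-1}<t\le2^{-n}$, we get
\[
\osc(\sigma_\xi;p,t)\le\omega(2^{-n-1})/m\le\omega(t)/m.
\]
This proves (iii). \h

Estimate \eqref{tail} makes the random solution Lipschitz continuous in every moment of order less than one.

\begin{Corollary}{\bf(estimates in the mean).}\label{mean} In the setting of Theorem~{\rm\ref{main}(ii)}, let $t:=\rho(p,q)>0$ and $0<\theta<1$. Then, with $c$ independent of $p$ and $q$,
\[
\big(\EE\|\sigma_\xi(p)-\sigma_\xi(q)\|^\theta\big)^{1/\theta}\le\frac{Cd\,t}{(1-\theta)^{1/\theta}},\qquad\EE\|\sigma_\xi(p)-\sigma_\xi(q)\|\le ct(1+|\ln t|).
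\]
\end{Corollary}
{\bf Proof}. Integrate the bound $\min\{1,Cdt/\lm\}$ against $\theta\lm^{\theta-1}d\lm$ over $(0,\infty)$, and against $d\lm$ over $(0,4a)$. \h

\section{Regularity of Solutions to Generalized Equations and of Implicit Functions}\label{sec:ge}

We now specialize to the generalized equation $0\in F(x)-g(x,p)$ with $g$ single-valued. The compactness in (D1) is then automatic, and the conclusions can be stated without randomness.

\begin{Theorem}{\bf(regular solutions to generalized equations).}\label{ge} Let $X,Y$ be Asplund, let $P$ be normed, and let $X$ or $P$ be finite-dimensional. Suppose that $\oy:=g(\ox,\op)\in F(\ox)$, that {\rm(A1)} and {\rm(A3)} hold, and that for some $L>0$
\[
\|g(x,p)-g(u,q)\|\le\ell\|x-u\|+L\|p-q\|
\]
for all $x,u$ near $\ox$ and $p,q$ near $\op$. Fix $\al\in(\ell,\widehat\al)$ and a $\sigma$-finite Borel measure $\mu$ on $P$. Then there are an open ball $W$ centered at $\op$ and a Borel mapping $\sigma\colon W\to X$ such that
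\[
g(\sigma(p),p)\in F(\sigma(p))\quad\mbox{and}\quad\|\sigma(p)-\ox\|\le\frac{\|g(\ox,p)-\oy\|}{\al-\ell},\qquad p\in W,
\]
and such that, for $\mu$-almost every $p\in W$ and every $\nu>1$,
\begin{equation}\label{log}
\|\sigma(q)-\sigma(p)\|=o\Big(\|q-p\|\ln^\nu\frac1{\|q-p\|}\Big)\quad\mbox{as }\;q\to p.
\end{equation}
If $P=\R^n$, we can require in addition that $\sigma$ belong to the fractional Sobolev space $W^{\theta,s}(W;X)$ for all $s\ge1$ and $0<\theta<1/s$.
\end{Theorem}
{\bf Proof}. Apply Theorem~\ref{main} to $G:=\{g\}$ and $\rho(p,q):=L\|p-q\|$ with $O$ bounded, and shrink $W$ to an open ball. Use a modulus equal to $t\ln(1/t)(\ln\ln(1/t))^2$ near zero. It satisfies \eqref{int}, and so \eqref{log} holds for almost every $\sigma_\xi$. If $P=\R^n$, then Corollary~\ref{mean} gives
\[
\EE\int_W\int_W\frac{\|\sigma_\xi(p)-\sigma_\xi(q)\|}{\|p-q\|^{n+\vartheta}}\,dp\,dq<\infty\quad\mbox{for }\;0<\vartheta<1.
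\]
Almost surely the double integral is finite for all rational $\vartheta\in(0,1)$, and hence for all $\vartheta\in(0,1)$. Since $\sigma_\xi$ is bounded, it remains finite when the numerator is raised to a power $s\ge1$. Taking $\vartheta=\theta s$ completes the proof. \h

The following consequence strengthens \cite[Theorem~4.3]{amz} for Lipschitzian dependence on the parameter.

\begin{Corollary}{\bf(regular implicit functions).} Let $X,Y,P,\mu$ be as in Theorem~{\rm\ref{ge}}, and let $f\colon X\times P\to Y$ satisfy $f(\ox,\op)=0$. Suppose that the graph of $f(\cdot,\op)$ is closed around $(\ox,0)$. Suppose also that, near $(\ox,\op)$, the mapping $f(x,p)-f(x,\op)$ is Lipschitz continuous in $p$ uniformly in $x$, and Lipschitz continuous in $x$ with a uniform modulus $\ell<\al<\widehat\al(f(\cdot,\op),\ox,0)$. Then there is a Borel mapping $\sigma$ defined near $\op$ with
\[
f(\sigma(p),p)=0\quad\mbox{and}\quad\|\sigma(p)-\ox\|\le(\al-\ell)^{-1}\|f(\ox,p)\|
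\]
that has all the regularity properties listed in Theorem~{\rm\ref{ge}}.
\end{Corollary}
{\bf Proof}. Take $F(x):=\{f(x,\op)\}$ and $g(x,p):=f(x,\op)-f(x,p)$ in Theorem~\ref{ge}. \h

\section{Sharpness of the Regularity Estimates}\label{sec:sharp}

All the problems in this section have the form $X=Y$, $F(x)=\{x\}$, $G(x,p)=S(p)$. Here $(P,\rho)$ is a metric space, and $S$ is compact-valued and $1$-Lipschitz in the Hausdorff metric. Thus (A1)--(A3) hold at every point of the graph with $\ell=0$ and $\widehat\al=1$, the metric $\rho$ is admissible, and the solutions of \eqref{cp} are the selections of $S$.

We identify $\R^2$ with $\C$, denote the unit circle by $\T$, and put $\dd_k:=4^{-k}$ for $k\ge1$. Define
\[
Q(z):=\big\{|z|v\;\big|\;v^2=z/|z|\big\}\quad\mbox{for }\;z\ne0,\qquad Q(0):=\{0\}.
\]
This is the inverse of $x\mapsto x^2/|x|$. It is $1$-Lipschitz in the Hausdorff metric, because halving an angle of at most $\pi$ does not increase the opposite side of a triangle. The obstruction to regularity is the following fact.

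\begin{Lemma}{\bf(jumps of square roots).}\label{jump} Let $v_0,\ldots,v_N=v_0$ be points of $\T$ with $v_l^2=e^{{\rm i}\varphi_l}$, where $\varphi_N=\varphi_0+2\pi$ and $|\varphi_{l+1}-\varphi_l|<\pi$. Then $|v_{l+1}-v_l|>1$ for some $l$.
\end{Lemma}
{\bf Proof}. Otherwise $v_{l+1}=e^{{\rm i}\theta_l}v_l$ with $|\theta_l|\le\pi/3$, which forces $2\theta_l=\varphi_{l+1}-\varphi_l$. Then $\sum\theta_l=\pi$ and $v_N=-v_0$, a contradiction. \h

The lemma already shows that the order $t/\lm$ in \eqref{tail} is optimal when $X=Y=P=\C$. Take $S=Q$ and $t\le\lm$, and place $N=\lceil2\pi\lm/t\rceil$ equally spaced points on the circle $|p|=\lm$. Every selection jumps by more than $\lm$ between two consecutive points. For a random selection, some fixed pair therefore has such a jump with probability at least $1/N\ge t/(8\lm)$.

To show that \eqref{int} is necessary, we use two problems, one for each dimension condition.

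\medskip\noindent
{\bf Problem A.} Let $X=\C$ and $P=\T^{\mathbb N}$, with the metric $\rho(p,q):=\sum_k\dd_k|p_k-q_k|$ and the Haar probability measure $\mu$. Put
\[
S(p):=\Big\{\sum_k\dd_kv_k\;\Big|\;v_k^2=p_k\;\mbox{ for all }\;k\Big\}.
\]
Here (D1) holds with $d=2$.

\medskip\noindent
{\bf Problem B.} Let $P=\C$, with the Euclidean metric and the Lebesgue measure $\mu$. Let $X$ be the space $c_0$ of complex null sequences, which is Asplund. Denote by $\Lambda$ the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Put
\[
\psi(p):=\Lambda({\rm Re}\,p)+{\rm i}\Lambda({\rm Im}\,p),\qquad S(p):=\big\{x\in c_0\;\big|\;x_k\in\dd_kQ(\psi(p/\dd_k))\;\mbox{ for all }\;k\big\}.
\]
Here (D2) holds with $d=2$ for every bounded $O$.

\medskip
In both problems $S$ is compact-valued, and it is $1$-Lipschitz since $Q$ and $\psi$ are.

\begin{Theorem}{\bf(necessity of the integral condition).}\label{sharp} Let $\omega$ be a modulus for which \eqref{int} fails. In either of Problems~{\rm A} and {\rm B}, let $\sigma$ be any selection of $S$, measurable or not, on any set $W\subset P$. Then the points $p\in W$ at which $\osc(\sigma;p,t)=O(\omega(t))$ as $t\downarrow0$ form a $\mu$-null set.
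\end{Theorem}
{\bf Proof}. We first introduce {\em test circles} of level $k$. Each comes with $\T$-valued functions $g$ and $v$, where $v^2=g$ on $W$.

In Problem~A, a test circle is obtained by varying $p_k$ and fixing the other coordinates. Choose for each $q\in W$ a representation $\sigma(q)=\sum_l\dd_lv_l(q)$ with $v_l(q)^2=q_l$, and put $g(q):=q_k$, $v(q):=v_k(q)$.

In Problem~B, the test circles are $|p-c|=s$ with $c\in4\dd_k\Z^2$ and $\dd_k/4\le s\le\dd_k/2$. For $\dd_k/5\le|q-c|\le\dd_k$ we have $\psi(q/\dd_k)=(q-c)/\dd_k$. So the $k$th coordinate of $\sigma(q)$ equals $|q-c|v(q)$, where $v(q)^2=g(q):=(q-c)/|q-c|$.

We claim that for $q,q'\in W$ in the domain of $g$,
\begin{equation}\label{decode}
\max\big\{\rho(q,q'),\|\sigma(q)-\sigma(q')\|\big\}\le\dd_k/40\ \Longrightarrow\ |v(q)-v(q')|\le1.
\end{equation}
In Problem~B this follows from $|v(q)-v(q')|\le2\|\sigma(q)-\sigma(q')\|/|q-c|$. In Problem~A, let $u_l$ be a square root of $q_l'$ nearest to $v_l(q)$. Then $|u_l-v_l(q)|\le|q_l'-q_l|$, and therefore
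\[
\Big|\sum_l\dd_l\big(v_l(q')-u_l\big)\Big|\le|\sigma(q')-\sigma(q)|+\rho(q,q')\le\dd_k/20.
\]
Each difference $v_l(q')-u_l$ has absolute value $0$ or $2$. If the first nonzero one had index $l\le k$, the left-hand side would be at least $2\dd_l-2\dd_l/3>\dd_k$. Hence $v_k(q')=u_k$, and $|v(q)-v(q')|\le\rho(q,q')/\dd_k\le1$. This proves \eqref{decode}.

We may assume that $\omega(t)\ge t$, by passing to $\max\{t,\omega(t)\}$. The integral still diverges: either $\omega$ is unchanged near zero, or there are arbitrarily small $t$ with $\omega(t)<t$, and for each of them the new integral over $[t/2,t]$ is at least $1/2$. Divergence also implies that $\omega(0+)=0$. Fix $p_*\in P$. The set in the theorem is covered by the sets
\begin{equation}\label{An}
A_n:=\big\{p\in W\;\big|\;\rho(p,p_*)\le n,\ \osc(\sigma;p,t)\le n\omega(t)\;\mbox{ for }\;0<t\le1/n\big\}.
\end{equation}
Suppose that the closure $K$ of some $A_n$, which is compact, has $\mu(K)>0$. Put
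\[
D:=\dist(\cdot;K),\qquad\Omega(w):=40n\,\omega(3w),\qquad w_k:=\sup\{w>0\,|\,\Omega(w)\le\dd_k\}.
\]
The sequence $(w_k)$ is nonincreasing, and $0<w_k\le\dd_k/120$. Since $\Omega(w)>\dd_k/4$ for $w>w_{k+1}$, we have
\begin{equation}\label{div}
\sum_k\frac{w_k-w_{k+1}}{\dd_k}\ge\frac14\int_0^{w_1}\frac{dw}{\Omega(w)}=\infty.
\end{equation}

Let $k$ be so large that $3w_k\le1/n$. We show that $\max D\ge w_k$ on each test circle of level $k$. Otherwise $D<w$ on some such circle for some $w<w_k$, and $\Omega(w)\le\dd_k$. Go once around the circle through equally spaced points $p^0,\ldots,p^N=p^0$, with $N\ge7$ and consecutive distances at most $w$. Choose $q^l\in A_n$ with $\rho(q^l,p^l)<w$ and $q^N=q^0$. Then
\[
\rho(q^l,q^{l+1})\le3w\le\dd_k/40,\qquad\|\sigma(q^l)-\sigma(q^{l+1})\|\le n\omega(3w)\le\dd_k/40.
\]
Moreover, $|g(q^l)-g(p^l)|\le8w/\dd_k\le1/15$. So the arguments of the points $g(q^l)$ can be chosen as in Lemma~\ref{jump}, and that lemma contradicts \eqref{decode}.

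Consider now the pairwise disjoint shells $H_k:=\{w_{k+1}<D<w_k\}$, whose union has finite measure. Let $\Gamma$ be a test circle of a large level $k$ that meets $K$. On $\Gamma$, the function $D$ is $1$-Lipschitz with respect to arc length and takes all values in $[0,w_k]$. Hence $\Gamma\cap H_k$ has length at least $w_k-w_{k+1}$. Every test circle of level $k$ has length at most $2\pi\dd_k$, and so for all of them
\[
{\rm length}(\Gamma\cap H_k)\ge\frac{w_k-w_{k+1}}{2\pi\dd_k}\,{\rm length}(\Gamma\cap K).
\]
Let $T_k$ be the union of these circles. Integrating over them, by Fubini's theorem in Problem~A and in polar coordinates in Problem~B, we obtain
\[
\mu(H_k)\ge\frac{w_k-w_{k+1}}{2\pi\dd_k}\,\mu(K\cap T_k).
\]
In Problem~A we have $T_k=P$. In Problem~B we have $T_k=\dd_kT$ for a fixed periodic set $T$ of positive density $\chi$. Approximating the indicator of $K$ in $L^1$ by continuous functions of compact support gives $\mu(K\cap T_k)\to\chi\mu(K)>0$. In both cases \eqref{div} yields $\sum_k\mu(H_k)=\infty$, a contradiction. \h

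In particular, \eqref{log} cannot be guaranteed with $\nu=1$, even with $O$ in place of $o$. The logarithm in Corollary~\ref{mean} is necessary as well.

\begin{Proposition}{\bf(failure of Lipschitz continuity in the mean).} In Problem~{\rm B}, let $W$ be an open disc. There is $c_*>0$ such that, for all small $t>0$, every random selection of $S$ on $W$ satisfies
\[
\EE\|\sigma_\xi(p)-\sigma_\xi(q)\|\ge c_*t\ln(1/t)
\]
for some $p,q\in W$ with $|p-q|=t$.
\end{Proposition}
{\bf Proof}. The constants $c_1,c_2,c_3>0$ and $k_0$ below depend only on $W$. Fix a selection $\sigma$, and consider its jumps along the edges of the lattice $t\Z^2$ in $W$. Let $k\ge k_0$ and $\dd_k\ge100t$. At least $c_1\dd_k^{-2}$ centers $c\in4\dd_k\Z^2$ satisfy $B_{\C}(c,\dd_k)\subset W$. For each of them, take the lattice squares centered at a lattice point nearest to $c$ whose half-sides lie between $0.27\dd_k$ and $0.33\dd_k$. There are at least $\dd_k/(20t)$ such squares. Their boundaries are disjoint, lie in the annulus $\dd_k/4\le|p-c|\le\dd_k/2$, and wind once around $c$. By Lemma~\ref{jump} and \eqref{decode}, each boundary contains an edge with a jump larger than $\dd_k/40$.

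Thus at least $c_1/(20t\dd_k)$ edges have jumps larger than $\dd_k/40$. The sum of all the jumps is therefore at least
\[
\sum_{k\ge k_0,\ \dd_k\ge100t}\frac{\dd_k-\dd_{k+1}}{40}\cdot\frac{c_1}{20t\dd_k}\ge\frac{c_2}t\ln\frac1t.
\]
There are at most $c_3t^{-2}$ edges. Taking expectations and averaging over the edges proves the assertion. \h

Finally, the dimension conditions cannot both be dropped.

\begin{Example}{\bf(no modulus in infinite dimensions).} For every modulus $\omega$ with $\omega(0+)=0$, there is a problem of the above form with $X$ Hilbert and $P$ compact, together with a Borel probability measure $\mu$ on $P$, for which the conclusion of Theorem~{\rm\ref{sharp}} holds.
\end{Example}
{\bf Proof}. Choose $t_k\in(0,\dd_k)$ with $\omega(2t_k)\le\dd_k/k$. By L\'evy's concentration of measure on spheres \cite[Chapter~2]{led}, there is a Euclidean space $E_k$ such that any two Borel subsets of its unit sphere of normalized measure at least $1/k$ are at distance less than $t_k$. Let $X$ be the $\ell_2$-sum of the $E_k$. Let $P$ be the product of the corresponding projective spaces, and let $\mu$ be the product of their invariant probability measures. For $p=(\pm u_k)$ and $q=(\pm u_k')$ with unit vectors $u_k,u_k'$, put
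\[
\rho(p,q)^2:=\sum_k\dd_k^2\min_\pm\|u_k\pm u_k'\|^2,\qquad S(p):=\big\{(\epsilon_k\dd_ku_k)_k\;\big|\;\epsilon_k=\pm1\big\}.
\]

Suppose that the closure $K$ of some set \eqref{An} has $\mu(K)>0$. The restriction of $\sigma$ to $A_n$ is uniformly continuous. It extends to a continuous selection $\widetilde\sigma$ on $K$ such that $\|\widetilde\sigma(p)-\widetilde\sigma(q)\|\le n\omega(2t)$ whenever $\rho(p,q)\le t\le1/(2n)$. Take $k>\max\{n,2/\mu(K)\}$; then $t_k\le1/(2n)$. By Fubini's theorem, all coordinates except the $k$th can be fixed so that the resulting slice of $K$ has measure at least $\mu(K)$.

Let $B$ be the compact set of the values of $\widetilde\sigma_k/\dd_k$ on this slice. Then $B\cup(-B)$ is the preimage of the slice in the sphere, so $B$ and $-B$ both have measure at least $1/k$. Hence $\|u+u'\|<t_k$ for some $u,u'\in B$. The corresponding parameters are at distance at most $t_k$. However, the values of $\widetilde\sigma$ at them differ by at least $\dd_k\|u-u'\|>\dd_k>n\omega(2t_k)$, a contradiction. \h

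\section{Conclusions}\label{conc}

The covering and Lipschitz-like assumptions of the parameterized coincidence point theorem yield, with the same error bound, Borel solutions that are continuous almost everywhere in any admissible pseudometric. Under either dimension condition they yield solutions that are Lipschitz continuous in probability. For each of the two classes (D1) and (D2), a modulus can be guaranteed almost everywhere if and only if it satisfies \eqref{int}.

Two questions are not settled here. Problem~A has an infinite-dimensional parameter space and Problem~B an infinite-dimensional decision space, and we do not know the exact condition on $\omega$ when $X$ and $P$ are both Euclidean. We also do not know whether the linear dependence on $d$ in \eqref{tail} is optimal.

\begin{thebibliography}{99}\small
\bibitem{aaz} A. V. Arutyunov, E. R. Avakov, S. E. Zhukovskiy, Stability theorems for estimating the distance to a set of coincidence points, SIAM J. Optim. 25 (2015), 807--828.
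\bibitem{amz} A. V. Arutyunov, B. S. Mordukhovich, S. E. Zhukovskiy, Coincidence points of parameterized generalized equations with applications to optimal value functions, J. Optim. Theory Appl. 196 (2023), 177--198; numbering as in arXiv:2203.11435.
\bibitem{az} A. V. Arutyunov, S. E. Zhukovskiy, Existence and properties of inverse mappings, Proc. Steklov Inst. Math. 271 (2010), 12--22.
\bibitem{bc} S. A. Belov, V. V. Chistyakov, A selection principle for mappings of bounded variation, J. Math. Anal. Appl. 249 (2000), 351--366.
\bibitem{ckr} G. Calinescu, H. Karloff, Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J. Comput. 34 (2005), 358--372.
\bibitem{don} A. L. Dontchev, An inverse function theorem for metrically regular mappings, arXiv:math/0209222.
\bibitem{frt} J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004), 485--497.
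\bibitem{krn} K. Kuratowski, C. Ryll-Nardzewski, A general theorem on selectors, Bull. Acad. Polon. Sci. 13 (1965), 397--403.
\bibitem{led} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, Providence, 2001.
\bibitem{ln} J. R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005), 59--95.
\bibitem{li} J. Li, Covering constants for metric projection operator with applications to stochastic fixed-point problems, J. Global Optim. (2025); arXiv:2409.01511.
\bibitem{mes} M. Messerschmidt, A pointwise Lipschitz selection theorem, arXiv:1611.08435.
\bibitem{mi} E. Michael, Selected selection theorems, Amer. Math. Monthly 63 (1956), 233--238.
\bibitem{m06} B. S. Mordukhovich, Variational Analysis and Generalized Differentiation, I: Basic Theory, Springer, Berlin, 2006.
\bibitem{sch} A. Schioppa, Unrectifiable normal currents in Euclidean spaces, arXiv:1608.01635.
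\end{thebibliography}
\end{document}
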